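# How Much Nonrigid Image Distortion Can Be Undone in Polynomial Time?

Claude

*Autonomous unpublished manuscript*

**Abstract** Data-driven descent, due to Tian and Narasimhan, recovers any nonrigid distortion in a ball of radius $r_0$ on which image distance and parameter distance agree up to a factor $\kappa$. Its cost is exponential in the number $d$ of parameters. We ask how much of this ball can be handled at polynomial cost. For the $L^2$ image metric the answer is $r_0/\kappa^2$, up to absolute constants. Below this radius, alternating a pull-back with a linear program halves the error bound at every step. The warp bases need not be local, and individual patches may be ambiguous. Above it, no polynomial-time algorithm tolerates even a small fixed relative noise, assuming the conjectured hardness of spiked Wishart detection. For the $L^s$ metric with $1<s\le2$ the critical radius is $r_0/\kappa^{s/(s-1)}$, and for $L^1$ no fixed fraction of the ball is tractable. We also prove, unconditionally, that nearest-neighbor descent can need exponentially many training samples arbitrarily far below the critical radius.

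## 1 Introduction

Cloth, water and tissue distort images in ways that take many parameters to describe. Given a template $T$ and a distorted copy $I_p$, the task is to find $p\in\mathbb R^d$. Repetitive texture makes this difficult, since a patch may then match the template equally well at many positions.

Tian and Narasimhan [1] gave a global guarantee for this task. Their algorithm finds the training image nearest to the test image, warps the test image back by that sample's parameter (a *pull-back*), and repeats. Suppose that $p\mapsto I_p$ is bi-Lipschitz with ratio $\kappa$ on the ball $\|p\|\le r_0$, and that pull-backs are nearly exact. Then $O(C^d\log1/\epsilon)$ samples give error $\epsilon$. Their hierarchical version [2] needs $O(C_1^d+C_2\log1/\epsilon)$ samples, under Lipschitz-type conditions on individual patches.

In that analysis, the Lipschitz condition is used only at the scale of the current distortion. Knowing that $\|p\|$ is far smaller than $r_0$ saves some iterations but leaves the factor $C^d$ untouched. This suggests a question: *does good behavior under large distortions make moderate distortions easy to estimate?*

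We show that it does, and we determine how moderate they must be. Write $s'=s/(s-1)$.

| Image metric | Polynomial time (Theorem 1) | Conditionally hard (Theorem 2) |
|---|---|---|
| $L^2$ | radius $10^{-5}r_0/\kappa^2$ | radius $10^6r_0/\kappa^2$, for large $\kappa$ |
| $L^s$, $1<s\le2$ | radius $(10^{-3}/\kappa)^{s'}r_0$ | radius $(10^3/\kappa)^{s'}r_0$, for large $\kappa$ |
| $L^1$ | none claimed | any fixed fraction of $r_0$, with $\kappa<32$ |

None of these radii involves $d$ or the curvature of the image manifold. The positive result also requires a different algorithm: nearest-neighbor descent can need $2^{\Omega(d)}$ samples with $\kappa\le9$ and $\|p\|/r_0$ arbitrarily small (Theorem 3).

The analysis assumes that **(a)** the template and the warp bases are known, **(b)** there is no occlusion, and **(c)** the bases vary slowly over the distance that a pixel can travel. The work is theoretical, and the constants are not optimized.

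## 2 Related Work

**Generative approaches.** Lucas–Kanade alignment [3] minimizes an image difference locally. Vural and Frossard [4] prove convergence of tangent-distance alignment when the initial error is small relative to the inverse curvature of the image manifold. Buchanan et al. [5] advocate optimization as a way around exponential sampling, and prove guarantees under a specific data model. Under our assumptions, local minima can occur at an arbitrarily small fraction of $r_0$.

**Data-driven approaches.** The closest works are [1,2], from which we take the model, the pull-back and the shrinking sequence of scales. Both bounds are exponential in $d$. Ours is polynomial on a smaller ball, and Theorem 2 shows that the ball must shrink. Unlike [2], we impose no Lipschitz condition on patches.

**Convex relaxations.** Replacing each matching cost by its lower convex envelope and solving a linear program is an idea of Jiang, Drew and Li [6] and of Taylor and Bhusnurmath [7]. Our program has this form, with an added damping term in the style of Levenberg–Marquardt. Our contribution is to prove that, with suitable damping, the global Lipschitz condition forces the relaxation to make progress.

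**Sparse estimation.** In sparse regression, good conditioning at an enlarged sparsity level helps efficient algorithms [8], and poor conditioning can obstruct them [9]. This analogy guided our work. Our reduction follows Bandeira, Kunisky and Wein [10], who use negatively spiked samples to hide a structured vector near a random subspace.

## 3 Distortion Model

Images are $\mathbb Z^2$-periodic functions on $\mathbb R^2$, which avoids boundary effects. We write $\|f\|$ for the $L^s$ norm on the unit square, and $\|f\|_S$ for the $L^s$ norm on a region $S$. Parameters carry an arbitrary norm $\|p\|$, and $|\cdot|$ is Euclidean length. As in [1],
$$W_p(x)=x+B(x)p,\qquad I_p=T\circ W_p,$$
where $B(x)\in\mathbb R^{2\times d}$ is periodic. The template is $C^1$, and
$$|\nabla T|\le Q,\qquad |B(x)v|\le B_0\|v\|,\qquad |(B(x)-B(y))v|\le B_1|x-y|\,\|v\|.$$
Put $D=B_0r_0$, which bounds the displacement of any pixel, and $R=QB_1D$. We make two assumptions.

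**(A) Lipschitz condition.** For $\|p\|,\|q\|\le r_0$,
$$L_1\|I_p-I_q\|\le\|p-q\|\le L_2\|I_p-I_q\|.$$
We set $\kappa=L_2/L_1$.

**(B) Pull-back condition.** $RL_2\le1/100$ and $D\le1$.

Condition (A) is that of [1]. The product $R$ has the form of the explicit bound on the pull-back error in [1, Theorem 5]. The convergence theorem there needs $RL_2<1/2$ and accepts any valid bound $R$, so (B) is somewhat stronger. If (A) holds, (B) can always be arranged by decreasing $r_0$.

The test image $J$ may be noisy: $\|J-I_p\|\le\nu$.

The *size* of an instance is $d+1/D+QB_0L_2$, and "polynomial" refers to this quantity. The second term is at most the image width in pixels, provided $D$ is at least one pixel. The third is the analogue of $\kappa$ for the fastest-changing pixel. Algorithms know the constants above and use real arithmetic. Computing an image or patch distance counts as one operation. For fixed relative accuracy, both our algorithm and our lower bound require distances only to inverse-polynomial precision.

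## 4 Iterative Algorithm for Moderate Distortions

In Sections 4 and 5, $1<s<\infty$, and intensities are scaled so that $L_2=1$. Since $\|v\|\le\|I_v-T\|\le QB_0\|v\|$ for small $v$, we have
$$QB_0\ge1,\qquad B_1r_0\le R\le1/100.\tag{1}$$

### 4.1 The Intuition

Picture a wall of dials geared to $d$ hidden knobs. Each dial shows its angle, but not how many full turns it has made. A patch of repetitive texture is such a dial.

Take $s=2$, and measure a set of dials by the $L^2$ norm of their contrast. A distortion of size $r$ can wrap only a set of measure about $\kappa r$. On the other hand, (A) at the *edge* of the ball says that every direction of the knobs moves a set of measure at least about $r_0$. So when $r$ is small, the misleading dials are a minority in every direction, and a robust fit can outvote them. They may be geared $\kappa$ times more sensitively than the others, which costs a second factor of $\kappa$.

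The proof makes this precise for arbitrary textures.

### 4.2 The Algorithm

Set
$$\tau=\frac1{100\kappa},\qquad \Lambda=\tau^{-s'},\qquad r_*=\frac{r_0}{10\Lambda}.$$
Divide the unit square into cells $C_z$ with centers $z$ and side $h=1/\lceil1/D\rceil\in[D/2,D]$. The patch $P_z$ is the concentric square of side $2h$. The patches cover the periodic image four times, so
$$\Big(\sum_z\|f\|_{P_z}^s\Big)^{1/s}=\omega\|f\|,\qquad\omega=4^{1/s}.\tag{2}$$

The training images are the translates $T_u(x)=T(x+u)$. At scale $r$ we use
$$U_r=\Big\{u\in\frac r{200Q}\mathbb Z^2:\ |u|\le1.01B_0r\Big\}.$$
For a pulled-back test image $J'$, define the damped matching cost
$$c_z(u)=\big(\|J'-T_u\|_{P_z}+\tau\|u\cdot\nabla T\|_{P_z}\big)^s.$$
Each patch chooses a probability distribution on the training images. The mean translations must agree with a single parameter $w\in\mathbb R^d$:
$$\min_{w,\ \lambda\ge0}\ \sum_z\sum_{u\in U_r}\lambda_{z,u}c_z(u)\quad\text{s.t.}\quad\sum_u\lambda_{z,u}=1,\quad\sum_u\lambda_{z,u}u=B(z)w\quad\text{for all }z.\tag{3}$$

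> **Algorithm 1**
>
> **INPUT** The test image $J$. Set $q_0=0$.
>
> **for** $k=0,\dots,K-1$:
> 1. Pull back: $J'=J\circ W_{q_k}^{-1}$.
> 2. Solve the linear program (3) at scale $r=2^{-k}r_*$, obtaining $w$.
> 3. Set $q_{k+1}=q_k+w$.
>
> **OUTPUT** $q_K$.

## 5 Global Optimality Below the Critical Radius

We show that the true residual has low cost, and that any other solution of low cost would contradict (A) after being magnified $\Lambda$ times.

### 5.1 The cost of the true residual

**Lemma 1** *Let $\|q\|\le r_0/2$, $v=p-q$, $\|v\|\le r$ and $\nu\le r/100$. For $J'=J\circ W_q^{-1}$ and $t_z=B(z)v$,*
$$\Big(\sum_zc_z(t_z)\Big)^{1/s}\le0.051\,\omega r.$$

*Proof* By (1), $W_q$ is the identity plus a periodic $0.01$-Lipschitz map. It is therefore invertible and expands areas by at most $1.01^2$. So the pulled-back noise has norm at most $2\nu$.

If $y=W_q(x)$, then $I_p(x)=T(y+B(x)v)$. For $y\in P_z$ we have $|x-z|\le D/2+\sqrt2h\le2D$. Hence
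$$|I_p(x)-T_{t_z}(y)|\le2QB_1Dr=2Rr.$$
Similarly, $t_z\cdot\nabla T(y)$ differs from $(B(y)v)\cdot\nabla T(y)$ by at most $2Rr$ on $P_z$. Differentiating (A) at the origin gives $\|(Bv)\cdot\nabla T\|\le\kappa r$.

By (2) and Minkowski's inequality, the quantity in the lemma is at most
$$\omega\big(2\nu+2Rr+\tau(\kappa+2R)r\big)\le0.0502\,\omega r.\qquad\square$$

### 5.2 Magnifying a fractional match

A mixture of good matches need not have a good match at its mean. The next lemma bounds the mismatch *after magnification*, using the fact that translations can be repeated. Its rounding step is of the kind familiar from the Shapley–Folkman lemma.

Define
$$\rho_z(u,t)=\|T_u-T_t\|_{P_z}+\tau\|(u-t)\cdot\nabla T\|_{P_z}.$$
The triangle inequality gives
$$|c_z(u)^{1/s}-c_z(t)^{1/s}|\le\rho_z(u,t)\le c_z(u)^{1/s}+c_z(t)^{1/s}.\tag{4}$$

**Lemma 2** *Let $r\le r_*$ and $|t|\le B_0r$. If $\lambda$ is a probability distribution on $U_r$ with mean $\bar u$, then*
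$$\|T_{\Lambda(\bar u-t)}-T\|_{C_z}\le3^{1/s'}\Lambda\Big(\sum_u\lambda_u\rho_z(u,t)^s\Big)^{1/s}.$$

*Proof* Minimizing $\sum_u\lambda_u\rho_z(u,t)^s$ over distributions with mean $\bar u$ is a linear program with three equality constraints. So we may assume that $\lambda$ has at most three atoms $u_j$, with weights $\lambda_j$.

Write $\Lambda\lambda_j=n_j+f_j$, with $n_j$ an integer and $0\le f_j<1$. Walk from $0$ to $\Lambda(\bar u-t)$ by taking, for each $j$, $n_j$ full steps $u_j-t$ and one partial step $f_j(u_j-t)$. Every point $a$ of this path satisfies
$$|a|+|t|\le(2.01\Lambda+1)B_0r\le D/4\le h/2.$$
Thus both $C_z+a$ and $C_z+a-t$ lie in $P_z$.

A full step from $a$ changes the image on $C_z$ by
$$\|T_{a+u_j-t}-T_a\|_{C_z}=\|T_{u_j}-T_t\|_{C_z+a-t}\le\|T_{u_j}-T_t\|_{P_z}.$$
Integrating the gradient shows that a partial step changes it by at most $f_j\|(u_j-t)\cdot\nabla T\|_{P_z}$. Moreover,
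$$n_j\le\Lambda\lambda_j^{1/s},\qquad f_j\le\min(1,\Lambda\lambda_j)\le(\Lambda\lambda_j)^{1/s}=\tau\Lambda\lambda_j^{1/s}.$$
The total change is therefore at most $\Lambda\sum_j\lambda_j^{1/s}\rho_z(u_j,t)$. Hölder's inequality on the three terms finishes the proof. $\square$

### 5.3 Convergence and cost

**Theorem 1 (Convergence in polynomial time.)** *Let $1<s<\infty$, and assume (A) and (B). Suppose that*
$$\|p\|\le r_*=\frac{r_0}{10(100\kappa)^{s'}},\qquad\|J-I_p\|\le\nu.$$
*For any $\epsilon\in(0,r_*)$ with $\epsilon\ge100L_2\nu$, Algorithm 1 with $K=\lceil\log_2(r_*/\epsilon)\rceil$ satisfies $\|q_K-p\|\le\epsilon$. Each iteration uses one pull-back, $O((QB_0L_2)^2)$ training images and one linear program of polynomial size.*

The proof is in Appendix A. In particular, $q_K\to p$ when there is no noise.

## 6 Hardness Above the Critical Radius

### 6.1 Striped templates

Both lower bounds use templates that realize the wall of dials exactly.

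**Lemma 3** *Fix $s\ge1$, $r_0$ and $L_2$. Let $\ell_1,\dots,\ell_n$ be linear forms with $|\ell_i(v)|\le b\|v\|$, and let $0<a_i\le a$, where $a,b\ge1$. There are images $F(\theta)$, depending only on $\theta\in\mathbb R^n$ modulo $\mathbb Z^n$, with*
$$\|F(\theta)-F(\theta')\|^s=\frac1n\sum_ia_i^s|\sin\pi(\theta_i-\theta_i')|^s.\tag{5}$$
*There is also an explicit pair $(T,B)$ satisfying (B), of size polynomial in $d,n,a,b$, with $I_p=F(\ell_1(p),\dots,\ell_n(p))$.*

*Proof* Fix a nonzero $C^1$ function $\varphi$ supported in $[1/4,3/4]$. Let $\chi$ be piecewise linear, equal to $1$ on that interval and to $0$ at $0$ and $1$. Let $M\ge n$ be an integer. On the $i$-th horizontal strip, where $y=nx_2-i+1\in[0,1]$, put
$$F(\theta)(x)=a_i\varphi(y)\cos2\pi(Mx_1+\theta_i),\qquad B(x)v=\big(\chi(y)\ell_i(v)/M,\ 0\big).$$
Set $T=F(0)$. The formula for $I_p$ holds because $\chi=1$ on the support of $\varphi$. The identity for a difference of cosines gives (5) after rescaling $\varphi$.

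We may take $Q=O(aM)$, $B_0=b/M$ and $B_1=4nb/M$. Then $R=O(anb^2r_0/M)$, so a polynomially large $M$ ensures (B). $\square$

### 6.2 The hardness assumption

Fix $\delta,\alpha\in(0,1)$ and $\beta\in(-1,0)$. Let $\xi\in\mathbb R^n$ have independent entries, equal to $1-\delta$ with probability $\delta$ and to $-\delta$ otherwise. We observe $n-\lfloor\alpha n\rfloor$ independent centered Gaussian vectors in $\mathbb R^n$. Their covariance is the identity in the *null* model, and
$$\Sigma=\mathrm{Id}+\frac{\beta\,\xi\xi^\top}{n\delta(1-\delta)}$$
in the *planted* model. If $\Sigma$ is not positive semidefinite, which has probability $o(1)$, the identity is used instead.

**Conjecture 1 (Spiked Wishart detection [10].)** *For all such fixed $\delta,\alpha,\beta$, no randomized polynomial-time test distinguishes the two models with error probability tending to zero.*

These parameters lie below the spectral detection threshold. Bandeira, Kunisky and Wein [10] support the conjecture by a lower bound against low-degree polynomial tests. That bound is evidence for the conjecture and does not prove it.

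### 6.3 The matching lower bound

**Theorem 2 (The exponent is optimal.)** *Assume Conjecture 1. There is an absolute $\delta_0>0$ such that, for any fixed $s\in[1,2]$, $\delta\in(0,\delta_0]$ and $\eta\in(0,1]$, no randomized polynomial-time algorithm solves every instance of the following problem with probability at least $2/3$.*

*The input satisfies (A) and (B) with $\kappa=10\pi\,\delta^{1/s-1}$, and the unknown $p$ satisfies*
$$\|p\|\le840\,\delta r_0,\qquad\|J-I_p\|\le\eta\|p\|/L_2.$$
*The goal is to output $q$ with $\|q-p\|\le\|p\|/10$.*

The proof is in Appendix B. The test image shifts every stripe back by a fraction $\delta$ of its period. The true warp instead moves a hidden set of about $\delta n$ stripes *forward* by $1-\delta$, which looks the same.

For $s>1$ we have $\delta=(10\pi/\kappa)^{s'}$, which gives the first two rows of the table in Section 1. For $s=1$, the ratio $\kappa=10\pi$ stays fixed as $\delta\to0$. The parameter norm in the construction is an $\ell_s$ norm of the stripe displacements, so it is Euclidean when $s=2$.

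The obstacle is computational. By (A), an exact minimizer of $\|J-I_q\|$ over the ball has error at most $2\eta\|p\|$.

## 7 Comparison with Nearest-Neighbor Descent

One might hope that the algorithm of [1], with a well-chosen training set, also becomes polynomial for moderate distortions. It does not.

**Theorem 3 (Nearest neighbors need exponentially many samples.)** *Let $s=2$ and fix any $r_0\ge1$. For infinitely many $d$ there is an instance of size polynomial in $d$, with a Euclidean parameter norm, that satisfies (A) and (B) with $\kappa\le9$ and has the following property.*

*Take any set of at most $2^{d/100-3}$ training images $I_q$, $\|q\|\le r_0$, that includes the template. Then there is a $p$ with $\|p\|=1$ such that the template is the unique nearest training image to $I_p$. Moreover, $q=0$ is a strict local minimum of $\|I_p-I_q\|$.*

The proof is in Appendix C and uses no conjecture. On this test image, nearest-neighbor descent never moves, and neither does gradient descent started at the template. For $r_0\ge10^7$, Algorithm 1 converges to $p$.

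## 8 Limitations and Future Work

The two radii agree in their dependence on $\kappa$, but the constants are far apart, and the one in Theorem 1 is too conservative to guide an implementation. We have no matching lower bound for $s>2$.

Theorem 2 needs a positive noise level, although any fixed level will do, and it counts the time spent preprocessing the template. The noiseless case and the case of unlimited preprocessing remain open for general algorithms. The $L^1$ result concerns what (A) guarantees in the worst case. It does not conflict with the good behavior of that metric in the experiments of [1].

## References

1. Y. Tian and S. G. Narasimhan. Globally optimal estimation of nonrigid image distortion. *IJCV*, 98(3):279–302, 2012.
2. Y. Tian and S. G. Narasimhan. Theory and practice of hierarchical data-driven descent for optimal deformation estimation. *IJCV*, 2015. Conference version in *ICCV*, 2013.
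3. B. Lucas and T. Kanade. An iterative image registration technique with an application to stereo vision. In *IJCAI*, 1981.
4. E. Vural and P. Frossard. A study of image analysis with tangent distance. arXiv:1401.2529, 2014.
5. S. Buchanan, J. Yan, E. Haber, and J. Wright. Resource-efficient invariant networks: Exponential gains by unrolled optimization. arXiv:2203.05006, 2022.
6. H. Jiang, M. S. Drew, and Z.-N. Li. Matching by linear programming and successive convexification. *PAMI*, 2007.
7. C. J. Taylor and A. Bhusnurmath. Solving image registration problems using interior point methods. In *ECCV*, 2008.
8. P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In *NIPS*, 2014.
9. Y. Zhang, M. J. Wainwright, and M. I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *COLT*, 2014.
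10. A. S. Bandeira, D. Kunisky, and A. S. Wein. Computational hardness of certifying bounds on constrained PCA problems. In *ITCS*, 2020. arXiv:1902.07324.
11. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
12. A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
13. F. J. MacWilliams, N. J. A. Sloane, and J. G. Thompson. Good self dual codes exist. *Discrete Mathematics*, 1972.

## Appendix A: Proof of Theorem 1

Normalize $L_2=1$. We prove by induction that $\|p-q_k\|\le2^{-k}r_*$ for $k\le K$.

**Base case.** This is the hypothesis on $p$.

**Inductive case.** Let $k<K$, $r=2^{-k}r_*$, $v=p-q_k$ and $t_z=B(z)v$. Then $\|v\|\le r$, $\|q_k\|\le2r_*\le r_0/2$ and $r>\epsilon\ge100\nu$. So Lemma 1 applies.

Let $\Phi(w)$ be the value of (3) with $w$ fixed, taken to be $+\infty$ when infeasible. This function is convex.

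Each $t_z$ is a convex combination of the corners of its grid square. These corners are within $\sqrt2r/(200Q)$ of $t_z$, so by (1) they belong to $U_r$. Each corner $u$ satisfies
$$\rho_z(u,t_z)\le(1+\tau)Q|u-t_z|(4h^2)^{1/s}\le0.01\,r(4h^2)^{1/s}.$$
There are $h^{-2}$ patches, so Lemma 1, (4) and Minkowski's inequality give
$$\Phi(v)^{1/s}\le0.061\,\omega r.$$

Suppose that a minimizer of $\Phi$ is farther than $r/2$ from $v$. By convexity, some $w$ with $\|w-v\|=r/2$ has $\Phi(w)\le\Phi(v)$. Let $\lambda$ attain $\Phi(w)$. By (4) and Lemma 1,
$$\Big(\sum_{z,u}\lambda_{z,u}\rho_z(u,t_z)^s\Big)^{1/s}\le0.112\,\omega r.$$
Put $e=\Lambda(w-v)$, so that $0<\|e\|=\Lambda r/2\le r_0$. Apply Lemma 2 in each cell. Since $3^{1/s'}\omega\le4$,
$$\Big(\sum_z\|T_{B(z)e}-T\|_{C_z}^s\Big)^{1/s}\le0.448\,\Lambda r=0.896\|e\|.$$
On $C_z$ we have $|I_e-T_{B(z)e}|\le QB_1h\|e\|\le0.01\|e\|$. Hence $\|I_e-T\|\le0.906\|e\|$, contradicting (A). This completes the induction.

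The contradiction survives errors of up to $10^{-3}r(4h^2)^{1/s}$ in each $c_z(u)^{1/s}$, which only replace $0.112$ by $0.114$.

Finally, $|U_r|=O((QB_0)^2)$, and (3) has $d+h^{-2}|U_r|$ variables and $3h^{-2}$ equations. $\square$

## Appendix B: Proof of Theorem 2

For $v\in\mathbb R^n$ write $\|v\|_s=(\frac1n\sum_i|v_i|^s)^{1/s}$, so that $\|v\|_s\le\|v\|_2$. Let $v_S$ be $v$ with its coordinates outside $S$ set to zero.

Take $\delta_0\le1/840$ sufficiently small, and put $\Delta=\delta^{1/s-1}\in[1,1/\delta]$. We will choose $\alpha\in(0,\delta]$ small, and then $\beta$ close to $-1$. Let $d=\lfloor\alpha n\rfloor$.

**The reduction.** Let $V$ be the orthogonal complement of the observed vectors. It has dimension $d$ almost surely. Use $V$ as the parameter space, with norm $\|\cdot\|_s$. Apply Lemma 3 with $a_i=1$, $\ell_i(v)=v_i$, $b=n$ and
$$L_1=1/\pi,\qquad L_2=10\Delta,\qquad r_0=\Delta/400.$$
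The test image is $J=F(-\delta,\dots,-\delta)$. All images are given by explicit formulas, so their distances can be computed to inverse-polynomial precision in polynomial time.

Call $q\ne0$ *concentrated* if $\|q_S\|_s\ge\|q\|_s/4$ for some $S$ with $|S|\le2\delta n$. This can be checked by sorting. Run the supposed algorithm $n$ times, stopping each run at its polynomial time bound. Answer "planted" if some output is concentrated. We show that this test contradicts Conjecture 1.

**The law of $V$.** Let $\Gamma$ be an $n\times d$ standard Gaussian matrix independent of $\xi$, and let $V_0$ be its column space. In the null model, $V$ has the law of $V_0$. In the planted model the observations are $\Sigma^{1/2}$ times standard Gaussian vectors, so we may take
$$V=\Sigma^{-1/2}V_0\subset\mathbb R\xi+V_0.$$

**Four estimates.** For $a\in\mathbb R$ and $w\in\mathbb R^d$, put $v=a\xi+\Gamma w$ and $m=\delta|a|+|w|$. With probability $1-o(1)$, the following hold for all $a$ and $w$ simultaneously.

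- **(E1)** The set $S_0=\{i:\xi_i>0\}$ has at most $2\delta n$ elements, and $0.9\delta^{1/s}\le\|\xi_{S_0}\|_s\le\|\xi\|_s\le2\delta^{1/s}$.
- **(E2)** $\|\Gamma w\|_s\le2|w|$, and $\|(\Gamma w)_S\|_s\le|w|/50$ whenever $|S|\le2\delta n$.
- **(E3)** At least $n/10$ coordinates satisfy $m\le|v_i|\le2m$. In particular, $\|v\|_s\ge m/10$.
- **(E4)** If $\delta|a|\le1/8$ and $1/8\le|w|\le1/(20\delta)$, then at least $n/2$ coordinates satisfy $\operatorname{dist}(v_i,\mathbb Z)\ge1/20$.

(E1) is the law of large numbers.

For (E2), a $k\times d$ standard Gaussian matrix has operator norm above $\sqrt k+\sqrt d+t$ with probability at most $2e^{-ct^2}$, for an absolute $c>0$ [11]. This gives the first claim. A union bound over $S$ gives $\|(\Gamma w)_S\|_2\le O(\sqrt{\delta\log(1/\delta)})\,|w|$, which gives the second when $\delta_0$ is small.

For (E3) and (E4), first fix $a$ and $w$, and write $v_i=a\xi_i+|w|g_i$ with $g_i$ standard normal. The event in (E3) holds when $\xi_i=-\delta$ and $g_i$ has the appropriate sign and magnitude in $[1,2]$. So it has probability above $0.13$.

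A normal variable with standard deviation at least $1/8$ has density modulo $1$ at most $1+8/\sqrt{2\pi}<4.2$. In the range of (E4), it follows that $\operatorname{dist}(v_i,\mathbb Z)<1/20$ has probability at most $0.42$. Also, $|v_i|>1/\delta$ requires $|g_i|>17$. So the event
$$\operatorname{dist}(v_i,\mathbb Z)\ge1/20\quad\text{and}\quad|v_i|\le1/\delta$$
has probability above $0.55$.

Each of these two events says that the row $(\xi_i,\Gamma_i)\in\mathbb R^{d+1}$ lies in a union of $O(1/\delta)$ slabs. Such unions have VC dimension $O_\delta(d)$ [12]. The rows are independent and identically distributed. By the VC inequality [11] and bounded differences, with probability $1-o(1)$ all empirical frequencies are within $O_\delta(\sqrt{d/n})+o(1)$ of their probabilities. Choose $\alpha$ so that this is below $0.02$. This proves (E3) and (E4).

**The null model.** Apply (E2) and (E3) with $a=0$. Every $q\in V_0$ has $\|q_S\|_s\le\|q\|_s/5$ whenever $|S|\le2\delta n$. So no output is concentrated.

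**The planted model satisfies (A).** By (5), the distance between two distorted images depends only on the difference $v$ of their parameters, and is at most $\pi\|v\|_s$. It remains to show that
$$\|I_v-T\|\ge\frac{\|v\|_s}{10\Delta}\qquad\text{for }v\in V,\ \|v\|_s\le2r_0=\frac\Delta{200}.\tag{6}$$

Write $v=a\xi+\Gamma w$. By (E3), $|w|\le10\|v\|_s\le1/(20\delta)$. By (E1) and (E2),
$$0.9\,\delta^{1/s}|a|\le\|v\|_s+2|w|\le21\|v\|_s,$$
so $\delta|a|\le24\|v\|_s/\Delta<1/8$. Also, $\|v\|_s\le2\delta^{1/s}|a|+2|w|\le2\Delta m$.

We use $|\sin\pi t|\ge2\operatorname{dist}(t,\mathbb Z)$. If $|w|\le1/8$, then $2m\le1/2$, and (E3) gives
$$\|I_v-T\|\ge m/5\ge\|v\|_s/(10\Delta).$$
Otherwise (E4) gives $\|I_v-T\|\ge1/20$, which also implies (6).

**The planted model explains the test image.** Let $y$ be the orthogonal projection of $\xi/|\xi|$ onto $V_0$. Then
$$y=|y|^2\,\xi/|\xi|+y_\perp,\qquad y_\perp\perp\xi,\qquad|y_\perp|\le|y|.$$
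Let $\mu^2$ be the eigenvalue of $\Sigma$ along $\xi$. In probability, $|y|^2\to\alpha$ and $\mu^2\to1+\beta$. Define
$$p=\frac{\mu|\xi|}{|y|^2}\,\Sigma^{-1/2}y=\xi+\frac{\mu|\xi|}{|y|^2}\,y_\perp\in V.$$
Then $\|p-\xi\|_s\le\mu\|\xi\|_2/|y|\le\mu/|y|$. Choose $\beta$ so close to $-1$ that this is at most $\eta\delta/40$ with probability $1-o(1)$. By (E1),
$$0.8\,\delta^{1/s}\le\|p_{S_0}\|_s\le\|p\|_s\le2.1\,\delta^{1/s}=840\,\delta r_0.$$
Every $\xi_i$ equals $-\delta$ modulo $1$, so $J=F(\xi)$. Therefore
$$\|J-I_p\|\le\pi\eta\delta/40\le0.08\,\eta\delta\le\eta\|p\|_s/L_2.$$

The input thus meets all the promises. With probability $1-o(1)$, some run returns $q$ with $\|q-p\|_s\le0.21\delta^{1/s}$. Then $\|q_{S_0}\|_s\ge0.59\delta^{1/s}$ and $\|q\|_s\le2.31\delta^{1/s}$, so $q$ is concentrated. $\square$

## Appendix C: Proof of Theorem 3

Use the norm $\|v\|^2=\frac1d\sum_iv_i^2$.

For infinitely many $d$ there is a self-dual binary code of length $d$ whose weights are all divisible by $4$ and whose minimum distance exceeds $d/10$ [13]. Let $\mathcal P\subset\{\pm1\}^d$ be this code written in signs. Let $\mathcal H$ be the set of supports of the $d/2$ words in a basis. Since the dual distance exceeds $d/10$, any $\lfloor d/10\rfloor$ coordinates of a uniform $p\in\mathcal P$ are independent uniform signs.

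**The template.** Put $\gamma=1/(20r_0\sqrt d)$ and $c=4\sin(2\gamma)/(3\pi\gamma)\in(0,0.85)$. Define
$$g(t)=\frac{\sin^2\gamma t}{\gamma^2}+c\sin^2\frac{3\pi t}4,\qquad\mu(v)=\frac1d\sum_i\cos\pi v_i,$$
$$\psi(v)=\frac1d\sum_ig(v_i)+7\big(1-\mu(v)^2\big)+\frac1{d^3}\sum_{H\in\mathcal H}\sin^2\Big(\frac\pi4\sum_{i\in H}v_i\Big).$$
We have
$$1-\mu(v)^2=\frac1{d^2}\sum_{i,j}\Big(\sin^2\frac{\pi(v_i+v_j)}2+\sin^2\frac{\pi(v_i-v_j)}2\Big).$$
So $\psi$ is a positive combination of $O(d^2)$ squared sines of linear forms. Lemma 3 gives an instance of polynomial size satisfying (B), with $\|I_p-I_q\|^2=\psi(p-q)$.

If $\|v\|\le2r_0$, then $|\gamma v_i|\le0.1$, so $g(v_i)\ge0.99v_i^2$. The three terms of $\psi$ are at most $5.8\|v\|^2$, $7\pi^2\|v\|^2$ and $\|v\|^2$, respectively. Hence $0.99\|v\|^2\le\psi(v)\le76\|v\|^2$, and (A) holds with $\kappa\le9$.

On $\{\pm1\}^d$ the second term of $\psi$ vanishes. Since $4$ divides each $|H|$, the third vanishes exactly when every $H$ contains an even number of minus signs. By self-duality, this happens exactly on $\mathcal P$. In particular, $\psi=g(1)$ on $\mathcal P$.

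**Two scalar inequalities.** For $|t|\le2r_0\sqrt d$,
$$g(t)+14\operatorname{dist}(t,2\mathbb Z+1)^2\ge g(1),\quad\text{with equality only at }t=\pm1,\tag{7}$$
$$g(t)+14\operatorname{dist}(t,2\mathbb Z)^2\ge2.5\,g(1)\quad\text{if }|t|\ge1.\tag{8}$$

Indeed, $g$ is even, $g(1)<1.43$, $g'(1)=0$ and $|g''|\le12$. Taylor's theorem gives (7) for $|t|\le2$, and $g(t)\ge3.96$ for the remaining $t$. For (8), put $e=\operatorname{dist}(t,2\mathbb Z)$. Then $t^2\ge(2-e)^2\ge3.7-14e^2$, so the left side is at least $3.66$.

**Which samples compete with the template.** We claim that if $\|v\|\le2r_0$ and $\psi(v)\le g(1)$, then one of the following holds:

- **(i)** $v\in\mathcal P$;
- **(ii)** $\mu(v)>0$, and $|v_i|<1$ for at least $3d/5$ coordinates.

If $\mu(v)\le0$, then
$$1-\mu(v)^2\ge1+\mu(v)\ge\frac2d\sum_i\operatorname{dist}(v_i,2\mathbb Z+1)^2.$$
So (7) forces $v\in\{\pm1\}^d$ and forces the third term of $\psi$ to vanish, which gives (i). If $\mu(v)>0$, then likewise $1-\mu(v)^2\ge\frac2d\sum_i\operatorname{dist}(v_i,2\mathbb Z)^2$, and (8) gives (ii).

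For $p\in\mathcal P$ and small $q\ne0$, neither alternative holds for $v=p-q$, since $\mu(p)=-1$. This proves the assertion about local minima.

**Counting.** Fix a training parameter $q\ne0$, draw $p$ uniformly from $\mathcal P$, and put $k=2\lfloor d/200\rfloor$. If $I_q$ is at least as close to $I_p$ as the template is, then $v=p-q$ satisfies (i) or (ii).

In case (i), $q$ is the difference of two distinct elements of $\mathcal P$. It has more than $d/10$ nonzero coordinates, and on these $p_i=q_i/2$. This has probability at most $2^{-k}$.

In case (ii), $p_i=\operatorname{sign}q_i$ on at least $3d/5$ coordinates, so
$$X=\frac1d\sum_ip_i\operatorname{sign}q_i\ge\frac15.$$
By $k$-wise independence, $\mathbb EX^k\le(k/d)^{k/2}$. Markov's inequality bounds the probability of this case by $(25k/d)^{k/2}\le2^{-k}$.

There are at most $2^{d/100-3}<2^{k-1}$ training parameters. By a union bound, some $p\in\mathcal P$ has the template as its unique nearest training image. $\square$
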